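# The optimal last-iterate rate of the entropic Halpern subgradient extragradient scheme for smooth monotone variational inequalities on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jolaoso and Aphane proposed a Bregman subgradient extragradient method with Halpern anchoring and tested it on the simplex with the entropy kernel. We determine how fast the choice of the anchoring weights $\delta_n$ can make this method. The dimension $d\ge3$ is fixed, and the barycentre is both anchor and starting point. The error is the gap of the $n$th iterate, in the worst case over normalized smooth monotone operators.

For every nonsummable sequence of weights fixed in advance, the error is at least a constant times $(n\log n)^{-1/2}$ for infinitely many $n$. This holds already for skew affine operators, and also for optimistic variants with prescribed stepsizes in $(0,1]$. If the first trial step of the line search is small enough, the bound is attained by $\delta_n\sim\lambda(n\log n)^{-1/2}$ with $\lambda$ large, whereas a small $\lambda$ loses a factor $\log n$. For $\delta_n=1/(n+1)$, and for the doubling trick, the worst-case error does not tend to zero.

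**MSC:** 65K15; 47J25; 90C33; 91A05

**Keywords:** Variational inequalities; Extragradient method; Bregman distance; Halpern iteration; Last-iterate rate; Lower bound

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The *variational inequality (VI)* asks for a point $x^\dagger\in C$ with

$$\langle Ax^\dagger,y-x^\dagger\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

When $C$ is bounded, the usual measure of the error at $y\in C$ is

$$\operatorname{gap}_A(y)=\sup_{x\in C}\langle Ay,y-x\rangle .$$

The extragradient method of Korpelevich [10] solves monotone Lipschitz VIs with two projections onto $C$ per step. Censor et al. [5] replaced one of these by a projection onto a half-space, and Nemirovski [12] replaced the Euclidean distance by the Bregman distance of a convex kernel $f$. Jolaoso and Aphane [9, Algorithm 3.6] combined both ideas with a line search and with Halpern's anchoring [8]. In their method, stated below, $\Pi_C$ and $\Pi_{T_n}$ are Bregman projections.

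**Algorithm 1.1** Fix $\gamma>0$, $l,\mu\in(0,1)$, weights $\delta_n\in(0,1)$ and points $x_1,u$.

**Step 1:** Put $y_n=\Pi_C(\nabla f^*(\nabla f(x_n)-\alpha_nAx_n))$, where $\alpha_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\alpha_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|$.

**Step 2:** Put $z_n=\Pi_{T_n}(\nabla f^*(\nabla f(x_n)-\alpha_nAy_n))$, where

$$T_n=\{w:\langle\nabla f(x_n)-\alpha_nAx_n-\nabla f(y_n),w-y_n\rangle\le0\}.$$

**Step 3:** Put $x_{n+1}=\nabla f^*(\delta_n\nabla f(u)+(1-\delta_n)\nabla f(z_n))$.

We have restored an $A$ that is missing from $T_n$ in [9]. We have also omitted the stopping test; see Remark 3.10.

The strong convergence theorem of [9] admits all weights with $\delta_n\to0$ and $\sum\delta_n=\infty$, and it gives no rate. The only non-Euclidean experiment there, Example 4.3, uses the entropy kernel on the simplex. In that experiment the anchored method needs about half as many iterations as the unanchored one. In Euclidean space, suitable anchored methods with weights of order $1/n$ do accelerate, and their last iterate converges at rate $O(1/n)$ [3, 14]. One may hope for the same with the entropy kernel.

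The closest positive result is due to Cen et al. [4] and concerns matrix games. On one simplex, with coordinatewise operations, their method reads as follows.

**Algorithm 1.2** Fix $\alpha>0$ and $\delta\in(0,1)$. With $v_n=z_{n-1}$, or with the optimistic choice $v_n=y_{n-1}$, compute the probability vectors

$$y_n\propto z_{n-1}^{1-\delta}e^{-\alpha Av_n},\qquad z_n\propto z_{n-1}^{1-\delta}e^{-\alpha Ay_n}.$$

If $\delta$ is tuned to a known horizon $N$, the gap at time $N$ is $O(\log N/N)$. A bound that tends to zero along the whole sequence requires diminishing weights. For that case, Cai et al. [2, Sect. 1.1] record the rate $\widetilde O(n^{-1/4})$ of Park et al. [13]. They leave open whether more aggressive schedules, such as the doubling trick, do better at all times. Without regularization, optimistic multiplicative weights has no last-iterate rate that is uniform over games [1].

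In this paper we find the best uniform rate of Algorithm 1.1 with the entropy kernel. We work with normalized smooth monotone operators on a simplex of fixed dimension, and take $x_1=u$ to be the barycentre. No prescribed nonsummable weights give the rate $o((n\log n)^{-1/2})$ (Theorem 3.6). For $\gamma\le\mu$, explicit weights give $O((n\log n)^{-1/2})$ (Theorem 3.9), while weights of order $1/n$ and the doubling trick give no uniform rate (Theorem 3.7). The negative results also cover Algorithm 1.2 with varying weights.

## 2 Preliminaries

From now on $d\ge3$, the space $E=\mathbb R^d$ carries the norm $\|\cdot\|_1$, and $E^*$ carries $\|\cdot\|_\infty$. Let

$$C=\Big\{x\ge0:\sum_ix_i=1\Big\},\qquad K=\Big\{x\ge0:\sum_ix_i\le1\Big\},\qquad u=\tfrac1d\mathbf 1 .$$

Products, powers, exponentials and logarithms of vectors are taken coordinatewise. The $i$th coordinate of an iterate $x_n$ is $x_{n,i}$. We write $v\equiv v'$ if $v-v'\in\mathbb R\mathbf 1$.

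The kernel is $f(x)=\sum_i(x_i\log x_i-x_i)$, so that $\nabla f=\log$ and $\nabla f^*=\exp$. Its Bregman distance on $C$ is $D(x,y)=\langle x,\log x-\log y\rangle$. The Bregman projection of $v>0$ onto $C$ is $\Pi(v)=v/\|v\|_1$. If $\|v\|_1\le1$, this is also the projection of $v$ onto $\{w:\sum_iw_i\ge1\}$.

Let $x,y,p\in C$ be positive and let $v\in\mathbb R^d$. Pinsker's inequality, the Hellinger bound and Hoeffding's lemma give

$$\tfrac12\|x-y\|_1^2\le D(x,y),\qquad \|\sqrt x-\sqrt y\|_2^2\le D(x,y),\qquad D(y,\Pi(ye^v))\le\tfrac12\|v\|_\infty^2. \tag{2.1}$$

By direct expansion,

$$\langle\log x,y-p\rangle=D(y,u)-D(p,u)-D(y,x)+D(p,x). \tag{2.2}$$

Put $Q(x)=\operatorname{diag}(\sqrt x)-x\sqrt x^{\,T}$ and $H(x)=Q(x)Q(x)^T=\operatorname{diag}(x)-xx^T$. Then

$$Q(x)^Tv=\sqrt x\,(v-\langle x,v\rangle\mathbf 1),\qquad\|Q(x)^Tv\|_2\le\|v\|_\infty,\qquad\|Q(x)v\|_1\le\|v\|_2. \tag{2.3}$$

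Let $\omega(x)=x\log(x/u)$; its coordinates add up to $D(x,u)$. For $\|v\|_\infty\le1$ and $0\le\delta\le\frac12$, with constants depending only on $d$,

$$\begin{gathered}\Pi(xe^v)=x+H(x)v+O(\|v\|^2),\qquad u^\delta x^{1-\delta}=x-\delta\omega(x)+O(\delta^2),\\ \omega(x)-\omega(y)=O(\|\sqrt x-\sqrt y\|).\end{gathered} \tag{2.4}$$

The first two relations are Taylor expansions, the second being uniform because $\sqrt t\log^2t$ is bounded on $(0,1]$. The third holds because $t^2\log(dt^2)$ is Lipschitz on $(0,1]$.

**Lemma 2.1** *For $s,t>0$ and $\tau\in(0,1)$,*

$$|t^{1-\tau}s^\tau-t|\le4\tau|t-s|+4(\sqrt t-\sqrt s)^2.$$

*Proof* By the weighted AM–GM inequality, $t^{1-\tau}s^\tau-t\le\tau(s-t)$. If $t\le4s$, this difference is at least $-\tau t\log(t/s)\ge-4\tau|t-s|$. If $t>4s$, it is at least $-t\ge-4(\sqrt t-\sqrt s)^2$. □

The next lemma is the linear case of the known last-iterate estimate for the extragradient method [6, 7].

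**Lemma 2.2** *Let $J$ be a real matrix with $\langle J\zeta,\zeta\rangle\ge0$ for all $\zeta$ and $\|J\|_2\le\gamma<1$. Then $P=I-J+J^2$ satisfies $\|P\|_2\le1$ and*

$$\|P^kJ\zeta\|_2^2\le\frac{\|\zeta\|_2^2}{(1-\gamma^2)(k+1)},\quad\forall k\ge0.$$

*Proof* With $\zeta'=\zeta-J\zeta$ we have

$$\|P\zeta\|_2^2=\|\zeta\|_2^2-2\langle J\zeta',\zeta'\rangle+\|J^2\zeta\|_2^2-\|J\zeta\|_2^2\le\|\zeta\|_2^2-(1-\gamma^2)\|J\zeta\|_2^2.$$

Sum this over $\zeta,P\zeta,\dots,P^k\zeta$, and note that $\|JP^j\zeta\|_2=\|P^jJ\zeta\|_2$ is nonincreasing in $j$. □

**Definition 2.3** Given $\alpha_n\in(0,1]$ and $\delta_n\in(0,1)$, put $t_0=W_0=m_0=0$ and, for $n\ge1$,

$$t_n=\sum_{k\le n}\alpha_k,\qquad w_n=\prod_{k<n}(1-\delta_k)^{-1},\qquad W_n=\sum_{k\le n}\alpha_kw_k,$$

$$S_n=\frac{W_n}{w_n},\qquad m_n=\frac1{W_n}\sum_{k\le n}\alpha_kw_kS_k.$$

Thus $S_n$ is the sum of the stepsizes after discounting by the anchor, and $m_n$ is a weighted mean of $S_1,\dots,S_n$.

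**Lemma 2.4**

(i) *We have $S_n\le t_n\le n$, $\ m_n\ge S_n/2$ and $m_n-m_{n-1}=\alpha_n(1-m_{n-1}/S_n)$.*

(ii) *If $\sum\delta_n=\infty$ and $S_n\to\infty$, then for each $c>0$,*

$$U_n(c):=\frac1{w_n}\sum_{k\le n}\alpha_kw_ke^{-cS_k}\to0.$$

(iii) *Let $\alpha_n=\gamma$ for all $n$, and let $\delta_n$ be nonincreasing with limit $0$. Then*

$$S_{n+1}-S_n=\gamma-\delta_nS_n\ge0,\qquad S_{n+1}\le\gamma/\delta_n,\qquad S_n\to\infty.$$

*Moreover, if $j<N$ and $\gamma(N-j)\le S_j/2$, then*

$$1-\frac{m_k}{S_N}\ge\frac12\Big(1-\frac{S_j}{S_N}\Big),\quad\forall k<N. \tag{2.5}$$

*Proof* (i) Since $w_n$ increases, $S_n\le t_n$ and

$$m_nW_n\ge\frac1{w_n}\sum_{k\le n}(W_k-W_{k-1})W_k\ge\frac{W_n^2}{2w_n}.$$

The last identity follows from $\alpha_nw_n/W_n=\alpha_n/S_n$.

(ii) For an integer $j\ge0$, consider the indices $k\le n$ with $j\le S_k<j+1$. If there are any, let $k_j$ be the last. These indices contribute at most

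$$e^{-cj}W_{k_j}/w_n\le(j+1)e^{-cj}w_{k_j}/w_n.$$

For fixed $j$, the index $k_j$ stays bounded while $w_n\to\infty$. Since $w_{k_j}\le w_n$, dominated convergence applies to the sum over $j$.

(iii) We have $S_1=\gamma$ and $S_{n+1}=(1-\delta_n)S_n+\gamma$. Induction gives $S_n\le S_{n+1}\le\gamma/\delta_n$. If $S_n$ were bounded, its increments would tend to $\gamma$, which is impossible.

Since $S_n$ is nondecreasing, so is $m_n$, and

$$S_N-m_{N-1}\ge\frac{W_j}{W_N}(S_N-S_j),\qquad\frac{W_j}{W_N}=\prod_{n=j+1}^N\Big(1-\frac\gamma{S_n}\Big)\ge1-\frac{\gamma(N-j)}{S_j}\ge\frac12.$$

This proves (2.5). □

## 3 Main results

Let $\mathcal A$ be the class of operators $A:\mathbb R^d\to\mathbb R^d$ that satisfy the following conditions:

- (A1) $A$ is monotone and continuously differentiable;
- (A2) $A(K)\subset[0,1]^d$;
- (A3) on $K$, every partial derivative $\partial_jA_i$ is $1$-Lipschitz and has absolute value at most $1$.

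Every monotone operator with a locally Lipschitz derivative can be brought into $\mathcal A$ by adding a multiple of $\mathbf 1$ and rescaling. Neither operation changes the solutions of (1.1).

We always take $x_1=u$. For a given method, the worst-case error is

$$\Gamma_n=\sup_{A\in\mathcal A}\operatorname{gap}_A(y_n).$$

We write $\Gamma_n^0$ for the same supremum over the affine members of $\mathcal A$ with skew-symmetric linear part. Clearly $\Gamma_n^0\le\Gamma_n\le1$.

**Lemma 3.1** *For $A\in\mathcal A$, Algorithm 1.1 is well defined, each $x_n$ is a positive vector of $K$, and*

$$y_n=\Pi(x_ne^{-\alpha_nAx_n}),\qquad z_n=\Pi(x_ne^{-\alpha_nAy_n}),\qquad x_{n+1}=u^{\delta_n}z_n^{1-\delta_n}. \tag{3.1}$$

*If $\gamma\le\mu$, then $\alpha_n=\gamma$ for all $n$.*

*Proof* Suppose that $0<x_n\in K$. By (A3), $A$ is $1$-Lipschitz on $K$, so every trial step not exceeding $\mu$ is accepted. By (A2), both $Z=\|x_ne^{-\alpha_nAx_n}\|_1$ and $\|x_ne^{-\alpha_nAy_n}\|_1$ are at most $1$. Also,

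$$T_n=\Big\{w:(\log Z)\Big(\sum_iw_i-1\Big)\le0\Big\}.$$

If $Z<1$, this is $\{w:\sum_iw_i\ge1\}$, which gives the formula for $z_n$. If $Z=1$, then $x_n\in C$ and $Ax_n=0$, so $z_n=y_n=x_n$ and the formula holds again. Finally, $0<x_{n+1}\le\delta_nu+(1-\delta_n)z_n$, so $x_{n+1}\in K$. □

We prove the lower bounds for a wider family of schemes.

**Algorithm 3.2**

**Step 0:** Fix $\alpha_n\in(0,1]$ and $\delta_n\in(0,1)$ independently of $A$. Put $x_1=y_0=z_0=u$.

**Step 1:** By any rule, choose $\beta_n\in[0,\alpha_n]$ and $v_n\in\{x_n,y_{n-1},z_{n-1}\}$. Put $y_n=\Pi(x_ne^{-\beta_nAv_n})$.

**Step 2:** Put $z_n=\Pi(x_ne^{-\alpha_nAy_n})$ and $x_{n+1}=u^{\delta_n}z_n^{1-\delta_n}$.

*Remark 3.3* For $\gamma\le\mu$, Algorithm 1.1 is the case $\alpha_n=\beta_n=\gamma$, $v_n=x_n$. The other two choices of $v_n$ give Algorithm 1.2 with varying parameters. The choice $\beta_n=0$ gives regularized multiplicative weights.

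In the next construction, the coordinates $3,\dots,d$ accumulate a large loss and stay negligible after they have become the best choice. This mechanism comes from Cai et al. [1], who used it for unregularized dynamics. The lemma measures how much of it survives an arbitrary anchoring schedule.

**Lemma 3.4** *For Algorithm 3.2 and every $N$,*

$$\Gamma_N^0\ge\frac1{3\max\{1,S_N\}}. \tag{3.2}$$

*Suppose in addition that $S_N\ge1$ and that $\rho_k:=1-m_k/S_N>0$ for $0\le k<N$. Put $\rho=\min_{k<N}\rho_k$. Then*

$$\Gamma_N^0\ge\frac\rho{160}-2dR_N,\qquad R_N:=e^{-\rho S_N/40}+\sum_{k=1}^{N-1}\frac{\alpha_kw_k}{w_N}e^{-\rho_{k-1}S_k/40}. \tag{3.3}$$

*Proof* Put $\varepsilon=1/\max\{1,S_N\}$. For any operator, Step 2 gives

$$\log x_n\equiv-\frac1{w_n}\sum_{k<n}\alpha_kw_kAy_k,\qquad\text{where }\ \frac{W_{n-1}}{w_n}=S_n-\alpha_n. \tag{3.4}$$

For the constant operator $(0,\varepsilon,\dots,\varepsilon)$ we obtain $y_{N,1}/y_{N,i}\le e^{\varepsilon S_N}\le e$ for $i\ge2$. The gap is therefore $\varepsilon(1-y_{N,1})\ge2\varepsilon/(e+2)\ge\varepsilon/3$. This proves (3.2).

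For (3.3), let $\varphi(t)=1/(1+e^{-t/2})$. This function is increasing and $\frac18$-Lipschitz. It is concave on $[0,\infty)$, and $\varphi'\ge\frac1{10}$ on $[0,1]$. Put

$$b=\varphi(1)-\rho/20\in(\tfrac12,1),\qquad s(x)=x_3+\dots+x_d,$$

and define

$$Ax=\tfrac12\big(1-\varepsilon+s(x),\ 1,\ 1+b-x_1,\ \dots,\ 1+b-x_1\big). \tag{3.5}$$

This operator belongs to $\mathcal A$ and has a skew-symmetric linear part. In every iterate, the coordinates $3,\dots,d$ are equal.

Put $r_n=2\log(y_{n,1}/y_{n,2})$ and $q_n=\log(x_{n,3}/x_{n,2})$. By (3.4),

$$\begin{aligned}r_n&=\frac1{w_n}\sum_{k<n}\alpha_kw_k(\varepsilon-s(y_k))+\beta_n(\varepsilon-s(v_n)),\\ q_n&=\frac1{2w_n}\sum_{k<n}\alpha_kw_k(y_{k,1}-b).\end{aligned} \tag{3.6}$$

In particular $r_n\le S_n/S_N$, so

$$y_{n,1}=(1-s(y_n))\varphi(r_n)\le\varphi(S_n/S_N).$$

For $2\le n\le N$, Jensen's inequality now gives

$$\frac1{W_{n-1}}\sum_{k<n}\alpha_kw_ky_{k,1}\le\varphi(1-\rho_{n-1})\le\varphi(1)-\frac{\rho_{n-1}}{10}\le b-\frac{\rho_{n-1}}{20}.$$

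Together with $q_1=0$, this yields

$$q_n\le-\rho_{n-1}(S_n-\alpha_n)/40\le0,\qquad1\le n\le N.$$

Consider the logarithm of the ratio of the third coordinate to the second. For $y_n$ it is at most $q_n+1$. For $z_{n-1}$, with $n\ge2$, it equals $q_n/(1-\delta_{n-1})\le q_n$. For $y_{n-1}$ it exceeds the latter value by at most $1$. Hence, for $1\le n\le N$,

$$\max\{s(y_n),s(v_n)\}\le de^{q_n+1}\le de^2e^{-\rho_{n-1}S_n/40}.$$

Inserting this in (3.6), we get $r_N\ge1-\varepsilon-de^2R_N$. Consequently

$$y_{N,1}\ge\varphi(r_N)-s(y_N)\ge\varphi(1)-\varepsilon-9dR_N.$$

Every $y\in C$ satisfies

$$\operatorname{gap}_A(y)\ge\langle Ay,y\rangle-(Ay)_3=\tfrac12\big(y_1-b-\varepsilon y_1+b\,s(y)\big)\ge\tfrac12(y_1-b-\varepsilon).$$

Thus $\Gamma_N^0\ge\rho/40-\varepsilon-5dR_N$. Since $\varepsilon\le3\Gamma_N^0$ by (3.2), inequality (3.3) follows. □

By (3.2), a small error requires a large $S_n$. We now show that a large $S_n$ also forces an error.

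**Lemma 3.5** *In Algorithm 3.2, suppose that $\sum\delta_n=\infty$ and that $S_n\ge60\sqrt{n\log n}$ for all large $n$. Then $\Gamma_N^0\ge S_N/(3000N)$ for infinitely many $N$.*

*Proof* By Lemma 2.4(i), $t_n\to\infty$ and $m_n/t_n^{1/4}\to\infty$. Hence there are infinitely many $N$ such that

$$m_k\le m_N(t_k/t_N)^{1/4},\quad\forall k\le N. \tag{3.7}$$

Let $N\to\infty$ through these indices, and put $\theta=S_N/t_N$. Since $N\ge t_N$, we have $\theta\ge60\sqrt{\log t_N/t_N}$.

*Claim 1: $\rho\ge\theta/16$, and $\rho_k\ge1/7$ whenever $t_k\le t_N/2$.* By Lemma 2.4(i) and (3.7),

$$\alpha_N\rho_{N-1}=m_N-m_{N-1}\ge\frac{\alpha_Nm_N}{4t_N}\ge\frac{\alpha_N\theta}8.$$

For every $k<N$ it follows that

$$\rho_k\ge1-\frac{m_N}{S_N}=\rho_{N-1}\Big(1-\frac{\alpha_N}{S_N}\Big)\ge\frac\theta{16}.$$

In particular $m_N<S_N$. So (3.7) gives $\rho_k\ge1-2^{-1/4}>1/7$ when $t_k\le t_N/2$.

*Claim 2: $R_N=o(\theta)$.* Let $j$ be the last index with $t_j<t_N/2$; note that $j\to\infty$. For $j<k\le N$ we have $k\ge t_N/2$, and so $S_k\ge30\sqrt{t_N\log t_N}$. Claim 1 gives $\rho S_k/40\ge2\log t_N$. The first term of $R_N$ and the terms with $k>j$ therefore add up to at most $(1+t_N)t_N^{-2}=o(\theta)$.

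The terms with $k\le j$ add up to at most $(w_j/w_N)U_j(1/280)$. Since

$$w_NS_N=W_N\ge w_j(t_N-t_j)\ge w_jt_N/2,$$

we have $w_j/w_N\le2\theta$. Lemma 2.4(ii) proves the claim.

Now (3.3) gives $\Gamma_N^0\ge\theta/2560-o(\theta)$, and $\theta\ge S_N/N$. □

**Theorem 3.6** *Let $\sum\delta_n=\infty$. Then Algorithm 3.2 satisfies*

$$\limsup_{n\to\infty}\sqrt{n\log n}\;\Gamma_n^0\ge\frac1{180}.$$

*Algorithm 1.1, with any $\gamma,l,\mu$, satisfies the same inequality with the constant $\min\{1,\mu/\gamma\}/180$.*

*Proof* *Case I:* $S_n<60\sqrt{n\log n}$ for infinitely many $n$. The inequality then follows from (3.2).

*Case II:* $S_n\ge60\sqrt{n\log n}$ for all large $n$. Lemma 3.5 gives $\Gamma_N^0\ge\frac1{50}\sqrt{\log N/N}$ infinitely often, so the upper limit is infinite.

By Remark 3.3, this covers Algorithm 1.1 with $\gamma\le\mu$. If $\gamma>\mu$, run Algorithm 1.1 on $(\mu/\gamma)A\in\mathcal A$. The first trial step is always accepted, and the iterates are those of Algorithm 3.2 for $A$ with $\alpha_n=\beta_n=\mu$ and $v_n=x_n$. The gap is multiplied by $\mu/\gamma$. □

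The weights in [9] are subject to the condition

- (C1) $\delta_n\to0$ and $\sum\delta_n=\infty$.

Two familiar types of such weights give no uniform rate.

**Theorem 3.7** *Consider Algorithm 3.2 with $\alpha_n=\gamma$ for all $n$, and assume (C1). Then $\limsup_n\Gamma_n^0>0$ in each of the following cases:*

(i) *$\sup_nn\delta_n<\infty$;*

(ii) *$\delta_n$ is nonincreasing and $\liminf_n\delta_{n+1}/\delta_n<1$.*

*Proof* (i) The ratios $w_k/w_n$ with $n/2\le k\le n$ are bounded below by a positive constant. Hence $\liminf S_n/n>0$, and Lemma 3.5 applies.

(ii) Choose $\eta\in(0,\frac12)$ such that $\delta_j\le(1-2\eta)\delta_{j-1}$ for infinitely many $j$. Take such a $j$, large, and put $N=j+\lfloor\eta S_j/\gamma\rfloor$. By Lemma 2.4(iii), $\delta_jS_j\le(1-2\eta)\gamma$, and $S_n\le(1+\eta)S_j$ for $j\le n\le N$. For these $n$,

$$S_{n+1}-S_n=\gamma-\delta_nS_n\ge\eta\gamma.$$

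Thus $S_N-S_j\ge\eta^2S_j/2$, and (2.5) gives $\rho\ge\eta^2/6$. By Lemma 2.4(ii),

$$R_N\le e^{-\eta^2S_N/240}+U_N(\eta^2/240)\to0.$$

The conclusion follows from (3.3). □

Next we show that the order in Theorem 3.6 is attained. We use weights that satisfy

- (C2) $\delta_n$ is nonincreasing and $n(1-\delta_{n+1}/\delta_n)\to a$ for some $a\in(0,1)$.

Then $\delta_n=n^{-a+o(1)}$, so (C1) holds. Moreover $(n-1)\delta_n$ is eventually nondecreasing. Hence, for large $N$,

$$0\le\delta_n-\delta_N\le3\delta_N\frac{N-n}N\quad\text{and}\quad\delta_n\le3\delta_N,\qquad N/2\le n\le N. \tag{3.8}$$

**Lemma 3.8** *Consider Algorithm 1.1 with $\gamma\le\mu$, and assume (C2). There are constants $c_1,\kappa_1$, depending only on $d$ and $\gamma$, such that for all large $N$,*

$$\Gamma_N\le c_1\Big(\delta_N+\frac1{N\delta_N}\Big),$$

*and $\Gamma_N\le c_1\delta_N$ whenever $N\delta_N^2\log N\ge\kappa_1$.*

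*Proof* Fix $A\in\mathcal A$ and put

$$F=\gamma A,\qquad\tau=\delta_N,\qquad g=\tau+\frac1{N\tau}.$$

Then $g\to0$ as $N\to\infty$. All $O$-constants below depend only on $d$ and $\gamma$. How large $N$ must be may also depend on the weights, but not on $A$.

By Brouwer's theorem there is $p\in C$ with $p=\Pi(e^{-Fp/\tau})$. This is the logit equilibrium of [11]. It is positive, $Fp\equiv-\tau\log p$, and $\tau\log p=O(1)$ by (A2). Put

$$Gx=Fx-Fp,\qquad M=F'(p),\qquad H=H(p),\qquad Q=Q(p).$$

Conditions (A1) and (A3) give $\langle Mv,v\rangle\ge0$ and $\|Mv\|_\infty\le\gamma\|v\|_1$. They also give $Gx=M(x-p)+O(\|x-p\|^2)$ on $K$.

Step 3 of the algorithm displaces the next evaluation point by $O(\tau)$. We remove the leading part of this displacement by a change of variables. By (2.3), $\|MHv\|_\infty\le\gamma\|v\|_\infty$. Since $\gamma<1$, the equation

$$\chi=M(H\chi-\tau\omega(p)) \tag{3.9}$$

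has a solution $\chi=O(\tau)$. Define

$$\hat z_n=\Pi(z_ne^{-\chi}),\qquad E_n=D(p,\hat z_n),\qquad\eta_n=\tau^2+\delta_n-\tau.$$

For $N/2\le n<N$ we abbreviate $\delta=\delta_n$, $z=\hat z_n$, $z^+=\hat z_{n+1}$ and $y=y_{n+1}$.

*Claim 1: There is $\xi_n=O(\tau\sqrt{E_n}+\eta_n)$ such that*

$$\begin{aligned}\log y&\equiv(1-\delta)\log z+\tau\log p-\delta\chi-Gz-\xi_n,\\ \log z^+&\equiv(1-\delta)\log z+\tau\log p-\delta\chi-Gy.\end{aligned} \tag{3.10}$$

By (3.1), these relations hold with $\xi_n=Fx_{n+1}-Fz-\chi$. We have $z_n=\Pi(ze^\chi)$ and $\sqrt{z_n}-\sqrt z=O(\tau)$. So (2.4) and (2.1) give

$$\begin{aligned}x_{n+1}-z&=H(z)\chi-\delta\omega(z_n)+O(\tau^2)\\&=H\chi-\tau\omega(p)+O(\tau\sqrt{E_n}+\eta_n).\end{aligned}$$

The first line shows that $x_{n+1}-z=O(\tau)$. On the segment from $z$ to $x_{n+1}$ we therefore have $F'=M+O(\sqrt{E_n}+\tau)$. Hence

$$Fx_{n+1}-Fz=M(x_{n+1}-z)+O(\tau\sqrt{E_n}+\tau^2),$$

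and (3.9) proves the claim.

*Claim 2: $E_n=O(g^2)$ for $N-1/\tau\le n\le N$.* We adapt the energy argument of [4]. Pair the second relation in (3.10) with $y-p$ and apply (2.2) to each logarithm. Since $\langle Gy,y-p\rangle\ge0$, we obtain

$$\begin{aligned}E_{n+1}\le{}&(1-\delta)E_n+\big[D(y,z^+)-(1-\delta)D(y,z)\big]\\&+\big[-\tau D(y,p)-(\delta-\tau)(D(y,u)-D(p,u))-\delta\langle\chi,y-p\rangle\big].\end{aligned}$$

By (3.10), $z^+=\Pi(ye^{Gz-Gy+\xi_n})$. So (2.1) gives

$$D(y,z^+)\le\tfrac12\big(\gamma\|y-z\|_1+\|\xi_n\|_\infty\big)^2\le\gamma D(y,z)+\frac{\|\xi_n\|_\infty^2}{2(1-\gamma)}.$$

For large $N$ we have $\delta\le1-\gamma$, so the first bracket is at most $O(\tau^2E_n+\eta_n^2)$. By (2.1) and (2.4), the second bracket is at most

$$-\tau D(y,p)+O(\eta_n)\sqrt{D(y,p)}\le O(\eta_n^2/\tau).$$

Using (3.8), we conclude that for large $N$,

$$E_{n+1}\le\Big(1-\frac\tau2\Big)E_n+O\Big(\tau^3+\tau\frac{(N-n)^2}{N^2}\Big).$$

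The coordinates of $\log z_n$ differ from one another by at most $n$. Hence $E_n\le\|\log\hat z_n\|_\infty=O(N)$ at $n=\lceil N/2\rceil$. Iterating from this index, we find for $N-1/\tau\le n\le N$ that

$$E_n\le O(Ne^{-\tau N/8})+\sum_{j\ge0}\Big(1-\frac\tau2\Big)^jO\Big(\tau^3+\tau\frac{(j+1+1/\tau)^2}{N^2}\Big)=O(g^2).$$

The first term is $o(\tau^2)$ because $\tau=N^{-a+o(1)}$ with $a<1$.

*Claim 3: We have*

$$y_N-p=O(g),\qquad y_N\le3p+O(g^2),\qquad Q^TM(y_N-p)=O(g^{4/3}). \tag{3.11}$$

Let $N-1/\tau\le n<N$. Then $\eta_n\le\tau^2+3/N\le3g^2$, so $\xi_n$, $\delta\chi$ and $\delta-\tau$ are all $O(g^2)$. By Claim 2, $\zeta_n:=\sqrt z-\sqrt p=O(g)$. Since $\sqrt t\log t$ is bounded on $(0,1]$, we have $z^{1-\delta}=z^{1-\tau}+O(\delta-\tau)$. Lemma 2.1 then gives

$$z^{1-\delta}p^\tau=z+O(g^2).$$

Exponentiate the two relations in (3.10) in turn, and use (2.4) and $H(z)=H+O(g)$. This yields

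$$y=z-HM(z-p)+O(g^2),\qquad z^+=z-HM(y-p)+O(g^2). \tag{3.12}$$

Since $z\le2p+2\zeta_n^2$ and $|(Hv)_i|\le2p_i\|v\|_\infty$, the first two assertions of (3.11) follow by taking $n=N-1$.

By (2.3), the matrix $J=Q^TMQ$ satisfies the hypotheses of Lemma 2.2. Put $\nu_n=Q^TM(\hat z_n-p)$. From (3.12),

$$Q^TM(y_{n+1}-p)=(I-J)\nu_n+O(g^2),\qquad\nu_{n+1}=P\nu_n+O(g^2).$$

Moreover $z-p=2\sqrt p\,\zeta_n+\zeta_n^2$ and $\langle\sqrt p,\zeta_n\rangle=-\frac12\|\zeta_n\|_2^2$. Hence $z-p=2Q\zeta_n+O(g^2)$, and

$$\nu_n=2J\zeta_n+O(g^2).$$

Take $k=\lfloor g^{-2/3}\rfloor$, so that $k+1\le1/\tau$. By Lemma 2.2,

$$\nu_{N-1}=2P^kJ\zeta_{N-1-k}+O((k+1)g^2)=O\big(g/\sqrt{k+1}+(k+1)g^2\big)=O(g^{4/3}).$$

This gives the last assertion of (3.11).

*Claim 4: The two bounds of the lemma hold.* Put

$$\psi_i=\langle p,M(y_N-p)\rangle-(M(y_N-p))_i.$$

By (2.3) and (3.11), there is $c_*=c_*(d,\gamma)\ge1$ with

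$$|\psi_i|\le c_*\min\{g,\ g^{4/3}/\sqrt{p_i}\}.$$

We have $Fy_N\equiv M(y_N-p)-\tau\log p+O(g^2)$. From (3.11) and $\tau\log p=O(1)$ we also get $-\tau\langle\log p,y_N\rangle\le3\tau\log d+O(g^2)$. Therefore

$$\gamma\operatorname{gap}_A(y_N)=\langle Fy_N,y_N\rangle-\min_i(Fy_N)_i\le\max_i(\psi_i+\tau\log p_i)+O(\tau+g^2). \tag{3.13}$$

The right-hand side is at most $O(g)$, which is the first bound.

Put $\kappa_1=18c_*$ and assume $N\tau^2\log N\ge\kappa_1$. If $N\tau^2\ge1$, then $g\le2\tau$ and the first bound suffices. Otherwise $\tau<N^{-1/2}$ and

$$g\le\frac2{N\tau}\le\frac{\tau\log N}{9c_*}.$$

For large $N$ this implies $g\le N^{-1/3}$ and $g^2\le g^{7/6}\le\tau$. Each index $i$ is of one of two kinds.

- If $p_i\ge g^{1/3}$, then $\psi_i+\tau\log p_i\le c_*g^{7/6}\le c_*\tau$.
- If $p_i<g^{1/3}\le N^{-1/9}$, then $\psi_i+\tau\log p_i\le c_*g-\frac19\tau\log N\le0$.

So (3.13) gives $\operatorname{gap}_A(y_N)=O(\tau)$. □

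**Theorem 3.9** *Consider Algorithm 1.1 with $\gamma\le\mu$, and assume (C2). There are positive constants $c_0,c_1,\kappa_0,\kappa_1$, depending only on $d,\gamma,a$, such that for all large $n$:*

(i) *if $n\delta_n^2\log n\ge\kappa_1$, then $c_0\delta_n\le\Gamma_n^0\le\Gamma_n\le c_1\delta_n$;*

(ii) *if $n\delta_n^2\log n\le\kappa_0$, then $\dfrac{c_0}{n\delta_n}\le\Gamma_n^0\le\Gamma_n\le\dfrac{2c_1}{n\delta_n}$.*

*In particular, for every sufficiently large $\lambda$, the weights*

$$\delta_n=\min\Big\{\frac12,\ \frac\lambda{\sqrt{(n+1)\log(n+1)}}\Big\} \tag{3.14}$$

*give $\Gamma_n=\Theta((n\log n)^{-1/2})$, and no weights satisfying (C1) give $\Gamma_n=o((n\log n)^{-1/2})$.*

*Proof* The upper bounds follow from Lemma 3.8. The lower bound in (i) follows from (3.2), because $S_n\le\gamma/\delta_n$.

For the lower bound in (ii) we estimate $\rho$ and $R_N$ in (3.3). By (3.8) and $n\delta_n\to\infty$, for large $n$,

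$$S_n\ge\gamma\sum_{0\le i\le n/2}(1-3\delta_n)^i\ge\frac\gamma{4\delta_n}.$$

The nonnegative increments $\sigma_n=S_{n+1}-S_n=\gamma-\delta_nS_n$ therefore satisfy, for large $n$,

$$\sigma_{n+1}=(1-\delta_n)\sigma_n+(\delta_n-\delta_{n+1})S_{n+1}\ge(1-\delta_n)\sigma_n+\frac{a\gamma}{8n}.$$

Iterating from $\lceil n/2\rceil$ and summing the geometric series as above gives $\sigma_n\ge a\gamma/(32n\delta_n)$.

Take $N$ large and $j=N-\lfloor1/(24\delta_N)\rfloor\ge N/2$. Then $S_j\ge\gamma/(12\delta_N)\ge2\gamma(N-j)$. By (2.5) and $S_N\le\gamma/\delta_N$,

$$\rho\ge\frac{\delta_N}{2\gamma}\sum_{n=j}^{N-1}\sigma_n\ge\frac{a(N-j)}{192N}\ge\frac a{5000N\delta_N}.$$

For $N/2\le k\le N$ we have $S_k\ge\gamma/(12\delta_N)$. Thus $\rho S_k/40\ge c/(N\delta_N^2)$ for some $c=c(a,\gamma)>0$.

Put $\kappa_0=c/3$ and suppose that $N\delta_N^2\log N\le\kappa_0$. Then the first term of $R_N$, and each term with $k\ge N/2$, is at most $N^{-3}$. The other terms add up to at most $Ne^{-N\delta_N/2}$. Hence $R_N=O(N^{-2})=o(\rho)$, and (3.3) proves (ii).

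The weights (3.14) satisfy (C2) with $a=\frac12$, and $n\delta_n^2\log n\to\lambda^2$. So (i) applies when $\lambda^2>\kappa_1$. The final assertion follows from Theorem 3.6. □

*Remark 3.10*

(i) The lower bounds hold for every class of operators that contains the skew affine members of $\mathcal A$. This includes the pseudo-monotone, not necessarily Lipschitz, operators of [9]. The upper bounds use monotonicity and a Lipschitz derivative, and their constants depend on $d$.

(ii) As is usual for worst-case rates, the hard operator depends on the time $N$.

(iii) The algorithm of [9] stops at a solution when $x_n=y_n$ or $Ay_n=0$. This can only reduce the error, and it never happens for the operators of Lemma 3.4. Indeed, those operators do not vanish on $C$ and satisfy $Au\notin\mathbb R\mathbf 1$. On the other hand, $x_n=y_n\in C$ forces $x_n=u$ by the equality case of AM–GM, and then $Au\in\mathbb R\mathbf 1$.

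(iv) The obstruction lies in the anchoring scheme. The same problems can be solved at rate $O(1/n)$ by averaging the primal iterates when the operator is skew affine [12], and [2] turns such averages into last iterates of different dynamics.

## 4 Illustrations

The following examples are consequences of Sect. 3 and involve no numerical computation. The first two and Table 1 refer to Algorithm 1.1 with $\gamma\le\mu$.

*Example 4.1* Let $\delta_n=(n+1)^{-a}$. For $0<a<1$, Theorem 3.9 gives $\Gamma_n=\Theta(n^{-\min\{a,1-a\}})$. For the classical choice $a=1$ we have

$$w_n=n,\qquad S_n=\gamma(n+1)/2,\qquad m_n=\gamma(n+2)/3.$$

So $\rho=1/3$ for every $N\ge2$, and $R_N\to0$ by Lemma 2.4(ii). Lemma 3.4 gives $\liminf_n\Gamma_n^0\ge1/480$.

*Example 4.2* Take the weights (3.14). If $\lambda^2>\kappa_1$, the error has order $(n\log n)^{-1/2}$. If $0<\lambda^2<\kappa_0$, it has order $(\log n/n)^{1/2}$. Thus changing a constant in the weights changes the rate by a factor $\log n$.

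Inequality (3.13) shows the reason. The iterates lag behind the regularized solution by $O(g)$, but only coordinates of very small mass can feel a lag of that size. For those coordinates, the term $\tau\log p_i$ supplies a margin of order at least $\delta_n\log n$. This margin absorbs the lag when $\lambda$ is large.

**Table 1** Worst-case error for several anchoring weights

| Weights $\delta_n$ | $\Gamma_n$ |
|---|---|
| $(n+1)^{-a}$, $0<a\le\frac12$ | $\Theta(n^{-a})$ |
| (3.14), $\lambda$ large | $\Theta((n\log n)^{-1/2})$, optimal |
| (3.14), $\lambda$ small | $\Theta((\log n/n)^{1/2})$ |
| $(n+1)^{-a}$, $\frac12<a\le1$ | $\Theta(n^{a-1})$ |
| $2^{-j}$ on the $j$th epoch, of finite length at least $2^j$ | does not tend to $0$ |

*Example 4.3* For $d=3$, the operator (3.5) satisfies $Ax\equiv Bx$ on $C$, where

$$B=\frac12\begin{pmatrix}0&-\varepsilon&1-\varepsilon-b\\ \varepsilon&0&-b\\ -(1-\varepsilon-b)&b&0\end{pmatrix}.$$

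For small $\varepsilon$ this is a rock–paper–scissors game in which one of the three stakes is small. The constant operator of Lemma 3.4, with value $h$, corresponds in the same way to the skew-symmetric matrix $h\mathbf 1^T-\mathbf 1h^T$.

Suppose that both players start at $u$ and use Algorithm 1.2, with common prescribed stepsizes in $(0,1]$ and common prescribed nonsummable weights. By symmetry, both generate the iterates of Algorithm 3.2, and the duality gap is $2\operatorname{gap}_A(y_n)$. By Theorem 3.6, no such schedule guarantees $o((n\log n)^{-1/2})$ on $3\times3$ games with entries in $[-1,1]$. By Theorem 3.7(ii), the doubling trick in the last row of Table 1, with a constant stepsize and iterates carried over between epochs, guarantees no rate at all. For these schemes, this answers the question about the doubling trick in [2, Sect. 1.1] in the negative.

## 5 Conclusion

We studied the entropic Halpern subgradient extragradient method of [9], started and anchored at the barycentre of a simplex of fixed dimension. Over normalized smooth monotone operators and prescribed nonsummable weights, its best uniform last-iterate rate is $(n\log n)^{-1/2}$. Weights of order $1/n$, which accelerate Euclidean anchored methods, give no uniform rate in this geometry. Our results do not cover weights adapted to the observed iterates or moving anchors. We have also not determined the best rate for monotone operators that are merely Lipschitz.

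## References

1. Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H., Zheng, W.: Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631 (2024)
2. Cai, Y., Luo, H., Wei, C.-Y., Zheng, W.: From average-iterate to last-iterate convergence in games: a reduction and its applications. arXiv:2506.03464 (2025)
3. Cai, Y., Zheng, W.: Doubly optimal no-regret learning in monotone games. arXiv:2301.13120 (2023)
4. Cen, S., Wei, Y., Chi, Y.: Fast policy extragradient methods for competitive games with entropy regularization. arXiv:2105.15186 (2021)
5. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148**, 318–335 (2011)
6. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: *Conference on Learning Theory* (2020)
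7. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261 (2021)
8. Halpern, B.: Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **73**, 957–961 (1967)
9. Jolaoso, L.O., Aphane, M.: Weak and strong convergence Bregman extragradient schemes for solving pseudo-monotone and non-Lipschitz variational inequalities. *J. Inequal. Appl.* (2020)
10. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. *Èkon. Mat. Metody* **12**, 747–756 (1976)
11. McKelvey, R.D., Palfrey, T.R.: Quantal response equilibria for normal form games. *Games Econ. Behav.* **10**, 6–38 (1995)
12. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex–concave saddle point problems. *SIAM J. Optim.* **15**, 229–251 (2004)
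13. Park, C., Zhang, K., Ozdaglar, A.: Multi-player zero-sum Markov games with networked separable interactions. In: *Advances in Neural Information Processing Systems* (2023)
14. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: *International Conference on Machine Learning* (2021)
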